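# The Query Staircase of Off-Path Recourse: One Probe Is Optimal Until the Budget Reaches the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot recourse follows the gradient of a classifier score. Yueksel (2026) showed that a probe at the promised point is a rate-optimal single query for finding the boundary on that ray. We ask how much more effort a rule can save if it evaluates the score $q$ times anywhere in $\mathbb R^n$ and may recommend any favorable point. The loss is the excess over the distance to the nearest favorable point, relative to the promised distance, and $\mu$ is the normalized Hessian bound.

For every budget $1\le q\le n-1$, the deterministic minimax excess is $\mu^2/2+O(\mu^3)$, and the single probe attains it. For all $n\ge2$ and $q\ge0$, the minimax excess lies between $(\mu/C)^\beta$ and $(C\mu)^\beta$, where $\beta=1+\lfloor q/n\rfloor+\lceil q/n\rceil$ and $C$ is independent of $n$ and $q$. Randomized rules that may fail have the same exponent. On quadratic scores, and on scores with Lipschitz Hessian, the least budget that gives deterministic excess $o(\mu^{2k})$ is $kn-\Theta(\sqrt n)$ for each fixed $k\ge3$. The saving of order $\sqrt n$ comes from finite differences taken along parabolas.

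## 1 Introduction

A person rejected by a classifier wants a small change of features that reverses the decision (Wachter et al., 2017). For a score $f$ and a rejected point $x$, the closed-form answer is a step along the unit gradient $\hat g$ of length $d_p=|f(x)|/a$, where $a=\|\nabla f(x)\|$. Yueksel (2026) calls $d_p$ the *promised distance* and studies how further evaluations of $f$ correct it.

Let $K$ bound the curvature and put $\mu=Kd_p/a$. With no evaluation, a rule that always succeeds must sometimes overshoot by order $\mu d_p$ (Theorem 6.1 there). If the path curvature is Lipschitz, a probe at $x+d_p\hat g$ lowers the overshoot to order $\mu^3d_p$ as $d_p\to0$ (Theorem 6.3 there).

These bounds compare a recommendation with the best point on one ray, but the user also pays for a poorly chosen direction. This paper determines how far the probe can be improved when queries and recommendations may leave the ray. There are three results.

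- (i) With fewer than $n$ queries, no deterministic rule improves even the leading constant of the probe (Theorem 3.1).
- (ii) At larger budgets the minimax excess is a staircase in $q$. We locate every step to the single query, for deterministic and randomized rules (Theorem 4.1).
- (iii) The plateaus persist on quadratic scores (Theorem 5.1). From the third plateau on, smoothness ends each one $\Theta(\sqrt n)$ queries earlier (Theorem 5.2 and Corollary 5.3).

Supplement S1 contains all proofs.

**Related work.** *Derivative-free optimization.* The closest result is Theorem 2.5 of Dorn et al. (2026), on unconstrained minimization from exact values at condition number at most 2. It shows that one optimal contraction step costs between $3n/4000$ and $2n$ values. Its proof hides perturbations in nested balls, as does our proof of Theorem 4.1.

In our problem the cost per step determines an exponent, so it has to be found exactly. We do this with perturbations that are affine near their centers and have an unknown offset. We also account for the margin that validity requires. For quadratics of bounded condition number, the lower bound of Dorn et al. is of order $n$ at every accuracy, whereas Theorem 5.1 grows with the accuracy and has the sharp leading coefficient. Wu et al. (2026) treat large condition numbers. Braverman et al. (2020) and Dereziński et al. (2026) count whole matrix-vector products. Resisting oracles go back to Nemirovski and Yudin (1983).

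*Root finding.* Brent et al. (1973) and Wang et al. (2026) give optimal rates for scalar equations, where no direction has to be found. Our one-query rule is the step of Ostrowski (1966) with a margin. Brent (1973) saves evaluations in systems by treating components separately. The sweeps in Theorem 5.2 are block Gauss–Seidel steps (Ortega and Rheinboldt, 1970).

*Recourse and evasion.* Repeated linearization and projection underlies DeepFool (Moosavi-Dezfooli et al., 2016) and the reliability iteration of Hasofer and Lind (1974) and Rackwitz and Fiessler (1978). Our upper bound in Theorem 4.1 runs the latter with one value fewer per step than forward differences need. Nelson et al. (2012) study near-optimal evasion from labels when one class is convex.

## 2 Off-Path Recourse

Fix $n\ge2$, $K>0$, $M\ge0$, and the data $f(x)<0$ and $\nabla f(x)\ne0$. Let $\mathcal S$ consist of the $C^2$ scores with these data such that

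- $\|\nabla^2f\|_2\le K$ on $\mathbb R^n$, and
- the ray profile $t\mapsto f(x+t\hat g)$ has an $M$-Lipschitz second derivative on $[0,\infty)$.

These are the curvature hypotheses of Theorems 4.1 and 6.3 of Yueksel (2026), with the first imposed globally. Let $\mathcal S_{\rm Lip}$ be the members of $\mathcal S$ with $M$-Lipschitz Hessian, and $\mathcal S_{\rm quad}$ those that are polynomials of degree at most two. Thus $\mathcal S_{\rm quad}\subset\mathcal S_{\rm Lip}\subset\mathcal S$.

We work with the *normalized score* $F(z)=f(x+d_pz)/(ad_p)$ and write $e=\hat g$, so that
$$F(0)=-1,\qquad \nabla F(0)=e,\qquad \|\nabla^2F\|_2\le\mu .$$
The constant $M$ becomes $\Gamma\mu^2$, where $\Gamma=Ma/K^2$ does not involve $d_p$. Throughout, $0<\mu\le\mu_0$. Unless stated otherwise, $\mu_0$, $C$ and the constants in $O(\cdot)$ depend only on $\Gamma$.

A $q$-query rule knows $e$, $\mu$ and $\Gamma$. It evaluates $F$ exactly at $q$ adaptively chosen points and then outputs a point $z$. If $c$ is a nearest point of $\{F\ge0\}$ to the origin, the *excess* is
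$$\varepsilon(z)=\begin{cases}|z|-|c|,&F(z)\ge0,\\+\infty,&F(z)<0.\end{cases}$$

For a class $\mathcal C$ we use three minimax values:

- $R_q(\mathcal C)$ is the minimax excess of deterministic rules.
- $R_q^{\rm avg}(\mathcal C)$ is the minimax expected excess of randomized rules.
- $R_q^{\rm prob}(\mathcal C)$ is the infimum of the $r$ for which some randomized rule has $\varepsilon\le r$ with probability at least $2/3$ on every score. Such a rule may deny recourse a third of the time.

Write $P_u=I-uu^\top$ for a unit vector $u$.

**Lemma 2.1 (excess and displacement).** *A normalized score has a unique nearest favorable point $c$. It satisfies $F(c)=0$ and $c=t\nabla F(c)=e+O(\mu)$, with $t=1+O(\mu)$. If $F(z)\ge0$ and $|z|\le1+O(\mu)$, then*
$$\varepsilon(z)=(1+O(\mu))\big(F(z)+\tfrac12|z-c|^2\big).\tag{1}$$
*For every $z$,*
$$\varepsilon(z)\ge\min\big\{\mu,\ (\tfrac12-O(\mu))|z-c|^2\big\}.\tag{2}$$
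*If $F+h$ is another normalized score, with nearest point $c'$, and $u=c/|c|$, then*
$$c'-c=D+O(\mu|D|),\qquad D=P_u\nabla h(c)-h(c)u.\tag{3}$$

By (1), a safety margin is charged linearly and an error in position quadratically. These two charges produce the odd and the even exponents below.

## 3 The One-Probe Barrier

**Theorem 3.1 (fewer than $n$ queries).** *Let $\mathcal S_{\rm quad}\subset\mathcal C\subset\mathcal S$ and $1\le q\le n-1$. Then*
$$R_q(\mathcal C)=\tfrac12\mu^2+O(\mu^3).$$
*This is attained by a rule that queries only the promised point and stays on the ray. Moreover,*
$$\frac{n-1-q}{n-1}\cdot\frac{\mu^2}2-O(\mu^3)\ \le\ R_q^{\rm avg}(\mathcal C)\ \le\ \frac{n-q}{n-1}\cdot\frac{\mu^2}2+O(\mu^3).$$

The probe rule with margin of Yueksel (2026, Theorem 6.3) overshoots the crossing by $O(\mu^3)$ in our units, so it also attains the deterministic value. It is therefore optimal to leading order among deterministic rules with $n-1$ queries and a free choice of direction. Randomization removes only a fraction of about $q/n$ of the excess.

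## 4 The Query Staircase

**Theorem 4.1 (every budget).** *For $n\ge2$ and $q\ge0$, put $\beta=1+\lfloor q/n\rfloor+\lceil q/n\rceil$. Then*
$$(\mu/C)^\beta\le R_q(\mathcal S)\le(C\mu)^\beta,\qquad R_q^{\rm prob}(\mathcal S)\ge\Big(\frac{\mu}{C\beta n^{3/2}}\Big)^{\beta}.$$

We have $R_q^{\rm prob}\le R_q$ and, by Markov's inequality, $R_q^{\rm prob}/3\le R_q^{\rm avg}\le R_q$. For fixed $n$ and $q$, all three values are therefore $\Theta(\mu^\beta)$.

| Budget $q$ | $0$ | $1,\dots,n-1$ | $n$ | $n+1,\dots,2n-1$ | $2n$ | $2n+1,\dots,3n-1$ |
|---|---|---|---|---|---|---|
| Order of excess | $\mu$ | $\mu^2$ | $\mu^3$ | $\mu^4$ | $\mu^5$ | $\mu^6$ |

Only two queries in every $n$ change the order. Query $kn$ completes the information needed for a better direction, but a rule that stops there needs a margin of order $\mu^{2k+1}$. Query $kn+1$ probes the new point and removes most of that margin.

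## 5 Smoothness Shortens the Plateaus

The scores behind Theorem 4.1 have Hessians that change quickly off the ray. Nearly all of each plateau survives when the Hessian is constant.

**Theorem 5.1 (quadratic scores).** *Let $k\ge1$ and $0\le q\le k\big(n-2\lceil2\sqrt{kn}\,\rceil\big)$. Then*
$$R_q(\mathcal S_{\rm quad})\ge\frac1{12}\Big(\frac{\mu}{12k}\Big)^{2k}.$$
*This holds even if each query may return an arbitrary linear functional of the Hessian.*

The stronger oracle includes partial derivatives and directional curvatures. One might expect the loss of order $\sqrt n$ to be an artifact of the proof, because $k$ products of a symmetric matrix with independent vectors contain $kn-k(k-1)/2$ free numbers. The next construction shows that the loss is real.

**Theorem 5.2 (parabolic differences).** *For $k\ge3$, some deterministic rule with at most $kn-\sqrt{2n}+Ck^2$ function values has excess $O_{n,k,\Gamma}(\mu^{2k+1})$ on $\mathcal S_{\rm Lip}$ as $\mu\to0$.*

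The rule deliberately contaminates its first finite differences with curvature terms, at a cost of half a power of $\mu$ in position. The next iterate is accurate enough to reveal the contamination. This yields a Hessian block of side about $\sqrt{2n}$ with no additional queries, and the coordinates of that block can then skip a sweep.

Let $Q_k(\mathcal C)$ be the least $q$ such that $R_q(\mathcal C)=o(\mu^{2k})$ as $\mu\to0$, with $n$ and $\Gamma$ fixed. The four theorems combine as follows.

**Corollary 5.3 (where the plateaus end).** *$Q_k(\mathcal S)=kn$ for all $k\ge1$. On $\mathcal S_{\rm quad}$ and on $\mathcal S_{\rm Lip}$, $Q_1=n$, and for each fixed $k\ge3$,*
$$Q_k=kn-\Theta(\sqrt n)\qquad(n\to\infty).$$

## 6 Discussion

After one probe, the worst-case waste comes from the direction. For example, Yueksel (2026) runs a line search of 189 evaluations on data with $n=784$. Under our hypotheses, no deterministic placement of those evaluations has a better leading worst-case excess than the probe.

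When backpropagation is available, another gradient is the better purchase. The rule of Theorem 4.1 needs only $k$ value-and-gradient calls to reach excess $(C\mu)^{2k+1}$.

**Limitations.** The results concern worst-case Euclidean effort, exact values and short steps. They do not cover noise or action constraints, and they do not address minimax overshoot on the fixed ray. The constants of Theorem 4.1 are not sharp, and its randomized constant depends on $n$ and $q$. Theorem 5.1 is proved for deterministic rules only. On the two smooth classes we know only that $2n-O(\sqrt n)\le Q_2\le2n$.

## 7 Conclusion

Measured against the cheapest favorable point, one probe is as good to leading order as any $n-1$ deterministic evaluations. Under a Hessian bound, each further factor of $\mu^2$ costs exactly $n$ evaluations. For any fixed order of accuracy, even a constant Hessian saves a deterministic rule only $O(\sqrt n)$ of them.

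---

# Supplementary Material

## S1. Proofs and Derivations

### Notation

We take $e$ as the first coordinate vector, so $z_1=\langle e,z\rangle$. Randomized rules are Borel functions of the answers and an independent seed. Two standard facts recur.

**Forward differences.** Given $F(z)$, forward differences with step $\eta$ along $j$ orthonormal directions cost $j$ queries. They recover the projection of $\nabla F(z)$ onto those directions with error at most $\mu\eta\sqrt j/2$.

**Adaptive frames.** Let $\xi$ have a rotation-invariant law. Choose an orthonormal basis one vector at a time, each as a function of the coordinates of $\xi$ along the earlier vectors. The coordinate vector then has the same law as in a fixed basis, because at each step the unobserved component is conditionally rotation-invariant. Any $j$ adaptive linear measurements are determined by the first $j$ coordinates in such a basis. To see this, apply Gram–Schmidt and add a new direction whenever a measurement is redundant.

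### Proof of Lemma 2.1

We have $|F(z)+1-z_1|\le\mu|z|^2/2$ and $|\nabla F(z)-e|\le\mu|z|$. Hence $(1+\mu)e$ is favorable, and a nearest favorable point $c$ exists. It has $|c|\le1+\mu$, $F(c)=0$ and $\langle e,c\rangle\ge1-\mu$. The Lagrange condition gives $c=t\nabla F(c)$. The first coordinate shows $t=1+O(\mu)$, so $c=e+O(\mu)$.

The function $|z|^2-2tF(z)$ is stationary at $c$ and has Hessian $2I+O(\mu)$ everywhere. Therefore
$$|z|^2-|c|^2=2tF(z)+(1+O(\mu))|z-c|^2 .$$
This proves uniqueness, and division by $|z|+|c|$ gives (1). If $\varepsilon(z)\le\mu$, then (1) applies, which proves (2).

For (3), let $G=F+h$ and $\Delta=c'-c$. On the segment $[c,c']$ we have $\nabla G=u+O(\mu)$, so
$$-h(c)=G(c')-G(c)=\langle u,\Delta\rangle+O(\mu|\Delta|).$$
Also $c'=t'\nabla G(c')$ with $t'=1+O(\mu)$, and $P_uc=P_u\nabla F(c)=0$. Thus
$$P_u\Delta/t'=P_u\nabla G(c')=P_u\nabla h(c)+O(\mu|\Delta|).$$
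Together these give $D=\Delta+O(\mu|\Delta|)$, which implies (3). ∎

### The Slope Supplied by the Probe

**Lemma S1.1.** *Let $F\in\mathcal S$ and $b=1+2F(e)=1+O(\mu)$. For every point $z=e+O(\mu)$ and every unit vector $u=e+O(\mu)$,*
$$\langle\nabla F(z),u\rangle=b+O(\mu^2).$$

*Proof.* Put $\phi(t)=F(te)$. Taylor's formula gives
$$\phi'(1)-b=\int_0^1(2t-1)\big(\phi''(t)-\phi''(\tfrac12)\big)\,dt,$$
which has modulus at most $\Gamma\mu^2/6$. Next, $\nabla F(z)=\nabla F(e)+O(\mu^2)$. Finally,
$$\langle\nabla F(e),u-e\rangle=-\tfrac12|u-e|^2+\langle\nabla F(e)-e,u-e\rangle=O(\mu^2).\qquad∎$$

### Proof of Theorem 3.1

*Outline.* To leading order, the excess is half the squared length of the part of the tangential gradient at $e$ that the rule has not measured. Fewer than $n$ queries leave a direction in which the score can tilt unobserved.

**Upper bounds.** Put $v=P_e\nabla F(e)$, so $|v|\le\mu$. Lemma 2.1 gives
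$$P_ec=tP_e\nabla F(c)=v+O(\mu^2).\tag{4}$$
Query $e$ and draw a uniformly random subspace $W\subset e^\perp$ of dimension $q-1$. Use the remaining queries to find $p\in W$ with $|p-v_W|\le\mu^2$, where $v_W$ is the projection of $v$ onto $W$. Output
$$z=e+p+\tau e,\qquad \tau=\frac{A\mu^3-F(e)-|p|^2}{b}.$$

If $A\mu^2\le1$, then $z=e+O(\mu)$. Taylor's theorem and Lemma S1.1 give
$$F(z)=F(e)+|p|^2+b\tau+O(\mu^3)=A\mu^3+O(\mu^3),$$
with constants independent of $A$. Fix $A$ large enough that $F(z)\ge0$.

Since $F(z)-F(c)=\langle e,z-c\rangle+O(\mu^2)$, the first coordinate of $z-c$ is $O(\mu^2)$. By (1) and (4),
$$\varepsilon(z)=\tfrac12|v-v_W|^2+O(\mu^3).$$
The mean of $|v-v_W|^2$ is $|v|^2(n-q)/(n-1)$. For $q=1$ the rule is deterministic and stays on the ray.

**Deterministic lower bound.** Run the rule on $L(z)=-1+z_1$. If its excess is finite, its output has norm at least 1. Choose a unit vector $\nu$ orthogonal to all the queries, with $\nu_1\ge0$, and put
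$$G(z)=L(z)+sz_1\langle\nu,z\rangle,\qquad s=\frac\mu{1+\nu_1}.$$
The Hessian of $G$ has norm $s(1+\nu_1)=\mu$, so $G\in\mathcal S_{\rm quad}$. It gives the same answers as $L$.

By (3), the nearest point of $G$ satisfies $c-e=s(\nu-2\nu_1e+O(\mu))$, and $\nu-2\nu_1e$ is a unit vector. Apply (1) to $G$ at $z=e$. The rule's excess on $G$ is at least
$$1-|c|=(1+O(\mu))\big(s\nu_1+\tfrac12s^2\big).$$
Here $s\nu_1+s^2/2=\mu-s+s^2/2\ge\mu^2/2$, because $s\le\mu\le1$.

**Randomized lower bound.** Use $G$ with $\nu$ uniform on the unit sphere of $e^\perp$, so that $c=e+\mu\nu+O(\mu^2)$. Fix the seed. Each query is a linear measurement of $\nu$. Let $W$ be the span of the first $q$ vectors of an adaptive frame of $e^\perp$ for these measurements. Then
$$\mathbb E|\nu-\nu_W|^2=1-\frac q{n-1}.$$

The reflection $\nu'=2\nu_W-\nu$ has the same law as $\nu$ and produces the same output $z$. If $c'$ is its nearest point, then $|z-c|^2+|z-c'|^2\ge|c-c'|^2/2$. By (2), the average of the two excesses is at least $\frac12\mu^2|\nu-\nu_W|^2-O(\mu^3)$. Averaging over $\nu$ and the seed completes the proof. ∎

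### Proof of Theorem 4.1: Upper Bound

*Outline.* The rule repeatedly projects the origin onto a linearized boundary. Its steps are almost orthogonal to the current position vector, so the radial slope $b$ from the first probe never has to be measured again.

Call $z$ *$\delta$-good* if $|z-c|\le\delta$ and $|F(z)|\le\delta^2/\mu$. The point $e$ is $C_1\mu$-good for some constant $C_1$. We claim that $n$ queries turn a $\delta$-good point, with $\delta\le C_1\mu$, into an $A\mu\delta$-good point, for a constant $A$. The first round queries $e$, so $b$ is known in every round.

**One round.** Put $u=z/|z|$. Query $z$, and use $n-1$ forward differences to find $p\perp u$ with $|p-P_u\nabla F(z)|\le\mu\delta$. Since $P_u\nabla F(c)=P_u(c-z)/t$, we have $p=O(\delta)$. Also $F(z)=O(\delta)$. Define
$$g=bu+p,\qquad z'=t'g,\qquad t'=\frac{b|z|-F(z)}{b^2+|p|^2}=1+O(\mu).$$
The step $\Delta=z'-z$ satisfies $F(z)+\langle g,\Delta\rangle=0$, and
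$$P_u\Delta=t'p=O(\delta),\qquad \langle u,\Delta\rangle=-\frac{bF(z)+|z||p|^2}{b^2+|p|^2}.$$
The last quantity is both $O(\delta)$ and $O(\delta^2/\mu)$.

The error $\nabla F(z)-g$ is $O(\mu^2)$ along $u$, by Lemma S1.1, and at most $\mu\delta$ orthogonally to $u$. Hence
$$F(z')=\langle\nabla F(z)-g,\Delta\rangle+O(\mu\delta^2)=O(\mu\delta^2).$$

For the position, put $b'=\langle\nabla F(z),u\rangle$. Then $g=(b/b')\nabla F(z)+O(\mu\delta)$ and $\nabla F(z)=c/t+O(\mu\delta)$. Thus $z'=\sigma c+O(\mu\delta)$ for some $\sigma=1+O(\mu)$, and so $F(\sigma c)=O(\mu\delta)$. The map $\sigma\mapsto F(\sigma c)$ vanishes at 1 and has slope $1+O(\mu)$ in this range. It follows that $\sigma=1+O(\mu\delta)$ and $|z'-c|=O(\mu\delta)$. This proves the claim.

**The output.** Take $\mu_0\le1/A$. After $kn$ queries we hold a $\delta$-good point $z$ with $\delta=C_1\mu(A\mu)^k$. Let $u=z/|z|$.

- If $q=kn$, output $z+(2\delta^2/\mu)u$. The slope along this step is $1+O(\mu)$, so the output is favorable. By (1) its excess is $O(\delta^2/\mu)\le(C\mu)^{2k+1}$.
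- If $kn<q<(k+1)n$, query $z$ and output $z+(\delta^2-F(z))u/b$. By Lemma S1.1 its score is $\delta^2+O(\mu\delta^2)\ge0$. By (1) its excess is $O(\delta^2)\le(C\mu)^{2k+2}$. ∎

### Proof of Theorem 4.1: Lower Bounds

*Outline.* Each scale carries $n$ unknown parameters. After $n-1$ answers a line of parameters remains, and the nearest point moves along it. A block of $n$ queries therefore misses the ball that holds the next scale.

**The scores.** Fix a smooth radial function $\chi$ that equals 1 for $|y|\le1/2$ and 0 for $|y|\ge1$. Its values, gradient and Hessian can be bounded independently of $n$. Let $\theta$ be a small absolute constant, let $0<\gamma\le1/10$, and put $\rho_i=(\gamma\theta\mu)^i$.

For vectors $\xi_i$ in the unit ball, define
$$F_0(z)=-1+z_1+\tfrac\mu2z_1z_2,\qquad F_i=F_{i-1}+h_i(\cdot\,;\xi_i),\qquad h_1(z;\xi)=\theta\mu z_1\langle\xi,z\rangle.$$
For $i\ge1$, let $c_i$ be the nearest point of $F_i$ and $u_i=c_i/|c_i|$. Let $B_i$ be the closed ball of radius $\rho_i$ about $c_i$, and set
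$$h_{i+1}(z;\xi)=\theta\mu\rho_i^2\,\chi(y)\,\langle\xi,u_i+P_{u_i}y\rangle,\qquad y=\frac{z-c_i}{\rho_i}.$$
Choose $\theta$ so that every $h_i$ has Hessian norm at most $\mu/8$. The function $h_{i+1}$ vanishes outside $B_i$ and is affine on the concentric ball $\frac12B_i$ of half the radius.

We check by induction that $F_i\in\mathcal S$ and $B_{i+1}\subset\frac12B_i$. By (3), the second coordinate of $c_1$ is at least $\mu/4$, so $B_1$ misses the line $\mathbb Re$. Suppose that $B_1,\dots,B_i$ are nested as claimed. Then at each point at most one of $h_2,\dots,h_{i+1}$ has nonzero Hessian, so $\|\nabla^2F_{i+1}\|_2\le3\mu/4$. Near $\mathbb Re$, the score $F_{i+1}$ equals the quadratic $F_1$. Thus $F_{i+1}\in\mathcal S$ for every $M\ge0$. Finally, (3) gives $|c_{i+1}-c_i|\le2\theta\mu\rho_i$, so $B_{i+1}\subset\frac12B_i$.

**How the nearest point moves.** Fix $F_{i-1}$ and regard $c_i$ as a function of $\xi=\xi_i$. Let $\nu$ be a unit vector, with $\xi$ and $\xi+s\nu$ in the unit ball. Applying (3) at $c_i(\xi)$ gives
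$$c_i(\xi+s\nu)-c_i(\xi)=\frac{s\rho_i}\gamma\big(J_i\nu+O(\mu)\big),\tag{5}$$
where $J_1=I-2ee^\top$ and $J_i=P_{u_{i-1}}$ for $i\ge2$. For $i\ge2$ this uses $c_i(\xi)\in\frac12B_{i-1}$ and $\rho_{i-1}\le\mu$.

The value $h_i(z;\xi)$ is a known multiple of $\langle\xi,\omega_i(z)\rangle$, where $\omega_1(z)=z$ and, for $i\ge2$,
$$\omega_i(z)=\begin{cases}u_{i-1}+J_i(z-c_{i-1})/\rho_{i-1},&z\in B_{i-1},\\u_{i-1},&z\notin B_{i-1}.\end{cases}$$
Suppose that $\nu\perp\omega_i(z)$ for at least one $z$. For $i\ge2$ this forces $|\langle\nu,u_{i-1}\rangle|\le|J_i\nu|$, so $|J_i\nu|\ge1/\sqrt2$. For $i=1$ we have $|J_1\nu|=1$. In both cases,
$$\Big|\Big\langle c_i(\xi+s\nu)-c_i(\xi),\ \frac{J_i\nu}{|J_i\nu|}\Big\rangle\Big|\ge\frac{|s|\rho_i}{2\gamma}.\tag{6}$$

**Lemma S1.2 (hiding).** *Let $k\ge1$, and let a deterministic procedure choose $kn$ points, each from the values of $F_k$ at the earlier ones.*

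*(a) For $\gamma=1/10$, some choice of $\xi_1,\dots,\xi_k$ makes all the points miss $B_k$.*

*(b) If the $\xi_i$ are independent and uniform in the unit ball, all the points miss $B_k$ with probability at least $1-4\gamma kn^{3/2}$.*

*Proof.* Split the points into $k$ blocks of $n$. Consider the auxiliary run that answers block $i$ with $F_i$. Suppose that block $i$ misses $B_i$ for every $i$. Since $F_k=F_i$ outside $B_i$, this run is then the true run on $F_k$, and it misses $B_k$. It therefore suffices to treat one block of the auxiliary run, with $F_{i-1}$ and the earlier answers fixed.

(a) Answer the first $n-1$ queries of the block with $F_{i-1}$. This determines all $n$ points. Take a unit vector $\nu$ orthogonal to $\omega_i(z)$ for the first $n-1$ of them. The three choices $\xi_i\in\{-\nu,0,\nu\}$ reproduce these answers and give three candidates for $B_i$. By (6) the candidates are disjoint, so at most one contains the last point. We show that at most one contains any of the other points.

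Let $i\ge2$. Points outside $B_{i-1}$ miss all the candidates. The rest lie on one hyperplane with normal $J_i\nu$, and by (6) at most one candidate meets it.

Let $i=1$. The points lie on $\nu^\perp$. If $|\nu_1|>1/2$, no candidate meets this hyperplane, since the centers are $e+O(\mu)$. Otherwise $\langle\nu,J_1\nu\rangle\ge1/2$. By (5), the signed distances of the centers from the hyperplane then differ by at least $\rho_1/(4\gamma)>2\rho_1$.

In every case, one candidate misses the whole block.

(b) The first $n-1$ answers are determined by adaptive linear measurements of $\xi_i$ along the vectors $\omega_i(z)$. Complete these to an adaptive frame with last vector $\nu$. The coordinates $(\zeta,s)\in\mathbb R^{n-1}\times\mathbb R$ of $\xi_i$ are uniform in the unit ball, and $\zeta$ determines the frame and all $n$ points.

Fix $\zeta$ and one of the points. By (6), the values of $s$ for which $B_i$ contains that point form a set of diameter at most $4\gamma$. The volume of the unit ball of $\mathbb R^{n-1}$ is at most $\sqrt n$ times that of $\mathbb R^n$. The block therefore meets $B_i$ with probability at most $4\gamma n^{3/2}$. Sum over the blocks. ∎

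**Conclusion.** Fix a deterministic rule.

*Case $(k-1)n<q<kn$.* Here $\beta=2k$. Count the output as point $q+1$ and pad to $kn$ points. If they all miss $B_k$, then (2) gives excess at least $\rho_k^2/3$ on $F_k$.

*Case $q=kn$.* Here $\beta=2k+1$. Put $u_0=e$ and $F^\pm=F_k+h_{k+1}(\cdot\,;\pm u_k)$, with nearest points $c^\pm$. If $k=0$, or if the queries on $F_k$ miss $B_k$, the rule has the same output on $F^+$ and $F^-$. We have $F^+(c^-)=(2+O(\mu))\theta\mu\rho_k^2$, so (1) gives
$$|c^-|-|c^+|\ge\theta\mu\rho_k^2.$$
An output that is favorable for $F^-$ has norm at least $|c^-|$. The excess is therefore at least $\theta\mu\rho_k^2$ on one of the two scores.

In both cases the excess is at least $(\gamma\theta\mu/2)^\beta$, so part (a) proves the deterministic bound.

For a randomized rule, take $\gamma=1/(40\beta n^{3/2})$ and apply part (b) to each seed, with an independent uniform sign in the second case. The excess is at least $(\gamma\theta\mu/2)^\beta$ with probability at least $0.9/2>1/3$. The distribution of scores does not depend on the seed, so the same holds for some fixed score. ∎

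### Proof of Theorem 5.1

*Outline.* The adversary keeps many directions in which the nearest point can still move. When about $\sqrt{kn}$ remain, it moves the point in a direction where the Hessian has hardly been measured. This restores almost $n$ directions, at a scale smaller by a factor of order $\mu/k$.

Put $m=\lceil2\sqrt{kn}\,\rceil$ and $\ell=n-2m\ge0$. Consider the scores
$$F_H(z)=-1+z_1+\tfrac\mu2z^\top Hz,\qquad \|H\|_F\le1.$$
A value query amounts to a linear functional of $H$. Give the symmetric matrices the Frobenius norm and write $T_wE=Ew$, so that $\|T_w\|\le|w|$. Let $\sigma_j(T|V)$ be the $j$th largest singular value of $T$ restricted to a subspace $V$. If $V'\subset V$ has codimension at most $\ell$ in $V$, interlacing gives
$$\sigma_{j+\ell}(T|V)\le\sigma_j(T|V')\le\sigma_j(T|V).$$

**Lemma S1.3.** *Let $V$ have codimension at most $kn$ in the symmetric matrices, and let $Y\subset\mathbb R^n$ have dimension $m$. Then some unit vector $w\in Y$ satisfies $\sigma_{n-m}(T_w|V)\ge1/2$.*

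*Proof.* Let $(A_l)$ be an orthonormal basis of $V^\perp$. For a unit vector $w$,
$$(T_w|V)(T_w|V)^*=\tfrac12(I+ww^\top)-G_w,\qquad G_w=\sum_l(A_lw)(A_lw)^\top .$$
The sum of $\operatorname{tr}G_w$ over an orthonormal basis of $Y$ is at most $\sum_l\|A_l\|_F^2\le kn$. Some basis vector therefore has $\operatorname{tr}G_w\le kn/m\le m/4$. At most $m$ eigenvalues of this $G_w$ exceed $1/4$. Hence $(T_w|V)(T_w|V)^*$ has at least $n-m$ eigenvalues that are at least $1/4$. ∎

Pad the queries to $k$ blocks of length $\ell$, and put $s_i=\frac12(\mu/(12k))^i$. Let $V_i$ be the common kernel of the functionals in the first $i$ blocks. We construct matrices $H_i$ that agree with the answers in those blocks and have $\|H_i\|_F\le i/k$. For $i<k$, their nearest points $c_i$ will satisfy
$$\sigma_{n-m}(T_{c_i}|V_i)\ge s_i.\tag{7}$$
This holds for $H_0=0$ and $c_0=e$, because $T_eT_e^*\succeq I/2$.

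**Inductive step.** Answer block $i+1$ with $H_i$. By interlacing, $\sigma_m(T_{c_i}|V_{i+1})\ge s_i$. Put $u=c_i/|c_i|$ and $J=P_u-\frac12|c_i|uu^\top$. All singular values of $J$ are at least $1/3$. Let $Y$ be spanned by the top $m$ left singular vectors of $JT_{c_i}|V_{i+1}$. For each unit vector $w\in Y$ there is then an $E\in V_{i+1}$ with
$$\|E\|_F\le\frac1k,\qquad JEc_i=\frac{s_i}{3k}\,w.$$

If $i+1<k$, the space $V'=V_{i+1}\cap\ker T_{c_i}$ has codimension at most $(i+1)\ell+n\le kn$, and we choose $w$ by Lemma S1.3 applied to $V'$. If $i+1=k$, we choose any unit $w\in Y$.

Set $H_{i+1}=H_i+E$, which preserves every answer so far. In (3) we have $D=\mu JEc_i$, so
$$c_{i+1}-c_i=4s_{i+1}\big(w+O(\mu)\big).\tag{8}$$
If $i+1<k$, then on $V'$ we have $T_{c_{i+1}}=T_{c_{i+1}-c_i}$. Consequently
$$\sigma_{n-m}(T_{c_{i+1}}|V_{i+1})\ge\sigma_{n-m}(T_{c_{i+1}-c_i}|V')\ge4s_{i+1}\big(\tfrac12-O(\mu)\big)\ge s_{i+1},$$
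which is (7) for $i+1$.

**Conclusion.** Both $H_{k-1}$ and $H_k$ agree with all the answers. By (8), their nearest points are at least $2s_k$ apart. The output is at distance at least $s_k$ from one of them, and (2) gives excess at least $s_k^2/3$. ∎

### Proof of Theorem 5.2

*Outline.* The nearest point is the fixed point of an $O(\mu)$-contraction whose coordinates cost one query each. Parabolic differences reveal one block of its Jacobian.

In this proof constants may depend on $n$, $k$ and $\Gamma$, except in query counts, where they are absolute.

**The fixed-point map.** Put $y^\star=P_ec$. For $y\in e^\perp$ with $|y-y^\star|\le\mu$, let $z(y)=y+\tau(y)e$ be the zero of $F$ with $\tau=1+O(\mu)$. The implicit function theorem gives $\nabla\tau=O(\mu)$. Define
$$\Phi(y)=\frac{\tau(y)}{\partial_1F(z(y))}\,P_e\nabla F(z(y)),\qquad B=P_e\nabla^2F(e)P_e=O(\mu).$$
The Lagrange condition gives $\Phi(y^\star)=y^\star$. The scalar factor in $\Phi$ is $1+O(\mu)$ and has gradient $O(\mu)$. The vector factor is $O(\mu)$ and, because the Hessian is Lipschitz, has Jacobian $B+O(\mu^2)$. Therefore
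$$\Phi(y)-y^\star=B(y-y^\star)+O(\mu^2|y-y^\star|).\tag{9}$$

The iteration $\tau\leftarrow\tau-F(y+\tau e)$, started at 1, contracts by a factor $O(\mu)$. It finds $z(y)$ to accuracy $O(\mu^{2k+2})$ with $O(k)$ queries. With forward differences, any $j$ coordinates of $\Phi(y)$ thus cost $j+O(k)$ queries at the same accuracy. These errors are smaller than all the error terms below.

**The split.** Put $m=\lfloor\sqrt{2n}\rfloor-2$, so that $m+m(m+1)/2\le n-1$. Split $e^\perp=Z\oplus N$ orthogonally, with $\dim Z=m$. Subscripts $Z$ and $N$ denote components and blocks. To each vector $e_j$ of an orthonormal basis of $N$, assign a vector $v_j\in Z$. The first $m(m+1)/2$ of these are the vectors of an orthonormal basis of $Z$ and their pairwise sums, and the rest are zero. The numbers $v_j^\top Bv_j$ determine $B_{ZZ}$ by polarization.

**Step 1 ($n$ queries).** Let $\eta=\mu^2$. Query $e$. Forward differences with step $\eta^2$ give $p=(\nabla F(e))_Z+O(\eta^2)$. For each $j$, use one query to compute
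$$w_j=\frac{F(e+\eta\mu^{1/4}v_j+\eta^2e_j)-F(e)-\eta\mu^{1/4}\langle p,v_j\rangle}{\eta^2}.$$
Taylor's theorem and (4) give
$$w_j=y^\star_j+\tfrac12\sqrt\mu\;v_j^\top Bv_j+O(\mu^2).\tag{10}$$
Set $y_Z=p$ and $y_N=w$. Their errors relative to $y^\star$ are $O(\mu^2)$ and $O(\mu^{3/2})$.

**Step 2.** Replace $y_N$ by $\Phi_N(y)$. By (9), its error becomes $O(\mu^{5/2})$. Comparison with (10) gives
$$\frac{2(w_j-y_j)}{\sqrt\mu}=v_j^\top Bv_j+O(\mu^{3/2}).$$
The rule now knows a matrix $\widehat B=B_{ZZ}+O(\mu^{3/2})$.

**Step 3.** Replace $y_Z$ by $y_Z'=(I-\widehat B)^{-1}(\Phi_Z(y)-\widehat By_Z)$. By (9),
$$(I-\widehat B)(y'_Z-y_Z^\star)=(B_{ZZ}-\widehat B)(y_Z-y_Z^\star)+B_{ZN}(y_N-y_N^\star)+O(\mu^4)=O(\mu^{7/2}).$$

**Step 4.** Replace $y_N$ by $\Phi_N(y)$ again. Both errors are now $O(\mu^{7/2})$.

**Step 5.** Replace $y$ by $\Phi(y)$ a further $k-3$ times. Then $|y-y^\star|=O(\mu^{k+1/2})$.

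Output the computed point $z(y)$ plus $\mu^{2k+1}e$. Its score is $(1+O(\mu))\mu^{2k+1}>0$, and its distance from $c$ is $O(\mu^{k+1/2})$. By (1), its excess is $O(\mu^{2k+1})$. The number of queries is
$$n+2(n-1-m)+m+(k-3)(n-1)+O(k^2)\ \le\ kn-\sqrt{2n}+O(k^2).\qquad∎$$
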